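# A note on a short proof for the bidimensional ϵ-indicator subset selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the ϵ-indicator subset selection, $k$ out of $n$ nondominated points must be chosen to approximate $m$ reference points as well as possible. For two objectives, Vaz, Paquete and Ponte proved that a search over set covering problems finds an optimal subset, and they accelerated it by fractional cascading. This note gives a short, self-contained proof of their result. For two positive nondominated sets in the plane, sorted as in their paper, one recurrence and one linear scan give an optimal subset in $O(\min\{k,m\}(m+n))$ arithmetic operations in the worst case. This is $O(mn)$, which implies each of their time bounds. The correctness of the original algorithm and the obstruction in larger dimensions are also proved.

*Keywords:* Multiobjective optimization, subset selection, ϵ-indicator, dynamic programming

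## 1. Introduction

Population-based heuristics for multiobjective optimization repeatedly cut a set of nondominated points down to a prescribed size. One way of deciding which points survive is to minimize the ϵ-indicator, the least factor by which the survivors must be scaled to weakly dominate a reference set.

For two objectives, $n$ candidates and $m$ reference points, Ponte et al. [1] find an optimal subset in $O(mn\log(m+n))$ time through a sequence of set covering problems. Vaz, Paquete and Ponte [2] prove this algorithm correct. They lower the bound to $O(mn+m^2\log n)$ for $m<n$ and to $O(m(n+\log m)\log n)$ for $m>n$. Bringmann et al. [3] reach $O(n\log n+m\log m)$ expected time with a randomized algorithm. All three works combine a feasibility test with a search for the optimal value. When the candidates are their own reference set, Vaz et al. [4] also use dynamic programming.

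This note derives the time bounds of [2] with neither a feasibility test nor a search. The argument consists of Propositions 3.1 and 4.1, combined in Section 4.2, and relies on no outside result. Evaluating a min–max recurrence with a pointer that only moves forward is a known technique, used by Olstad and Manne [5] to partition sequences. The observation added here is that the recurrence for an arbitrary reference set separates into two copies of that computation, one for each objective.

## 2. Notation and main result

Let $A=\{a_1,\dots,a_n\}$ and $B=\{b_1,\dots,b_m\}$ be nonempty subsets of $\mathbb{R}^2_{>0}$, each consisting of mutually nondominated points. Superscripts denote coordinates. As in [2], both sets are given sorted by the first coordinate, so that

$$a_j^1 \text{ and } b_i^1 \text{ increase with the index, while } a_j^2 \text{ and } b_i^2 \text{ decrease.} \tag{1}$$

No dominance relation between $A$ and $B$ is needed. Arithmetic operations and comparisons have unit cost. Put

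$$\epsilon(a,b)=\max\{b^1/a^1,\ b^2/a^2\},\qquad I_\epsilon(A',B)=\max_{b\in B}\,\min_{a\in A'}\epsilon(a,b).$$

We say that $a$ *ϵ-covers* $b$ if $\epsilon(a,b)\le\epsilon$. Given $1\le k\le n$, the *subset selection problem* asks for a set $A'\subseteq A$ of $k$ points that minimizes $I_\epsilon(A',B)$. Adding points to $A'$ never increases this value, so it suffices to find a best set of at most $k$ points and complete it arbitrarily.

Ponte's algorithm [1] uses the $m\times n$ zero-one matrix $C$ in which $c_{ij}=1$ exactly when $a_j$ ϵ-covers $b_i$. A *$k$-cover* is a set of $k$ columns containing a one of every row. The algorithm sorts the $mn$ values $\epsilon(a_j,b_i)$ and finds, by binary search, the least one for which a $k$-cover exists. Its feasibility test requires the *consecutive ones property* (C1P): the ones of each row must occupy an interval of columns.

The following statement contains the bidimensional results of [2], with a sharper time bound.

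**Theorem 2.1.** *Let $A,B\subset\mathbb{R}^2_{>0}$ satisfy (1), and let $1\le k\le n$.*

*(i) The subset selection problem can be solved deterministically in $O(\min\{k,m\}(m+n))$ time, and hence in $O(mn)$ time.*

*(ii) Matrix $C$ has C1P for every $\epsilon>0$ and has no zero row for $\epsilon\ge I_\epsilon(A,B)$. Ponte's algorithm returns an optimal subset.*

## 3. Correctness

For $t,i\ge1$, let $F_t(i)$ be the least ϵ for which at most $t$ points of $A$ can ϵ-cover $b_1,\dots,b_i$. Set $F_t(0)=0$ for $t\ge0$, and $F_0(i)=\infty$ for $i\ge1$. Each $F_t$ is nondecreasing, and the optimal value of the problem is $F_k(m)$.

**Proposition 3.1.** *For $t\ge1$ and $1\le i\le m$,*

$$F_t(i)=\min_{1\le j\le n}\ \min_{1\le l\le m}\ \max\left\{F_{t-1}(l-1),\ \frac{b_l^2}{a_j^2},\ \frac{b_i^1}{a_j^1}\right\}. \tag{2}$$

*Proof.* Fix $j$ and $l$, and suppose that the maximum has a finite value ϵ. Then at most $t-1$ points ϵ-cover $b_1,\dots,b_{l-1}$. Any $b_h$ with $l\le h\le i$ is ϵ-covered by $a_j$, since $b_h^2\le b_l^2$ and $b_h^1\le b_i^1$. Hence $F_t(i)\le\epsilon$. This also holds when $l>i$, where $a_j$ has nothing left to cover.

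Conversely, take a set attaining $\epsilon=F_t(i)$. Let $a_j$ be a member that ϵ-covers $b_i$, and let $b_l$ be the first point that $a_j$ ϵ-covers. The other members ϵ-cover $b_1,\dots,b_{l-1}$, so all three terms in (2) are at most ϵ. □

Part (ii) of the theorem is independent of the recurrence and is not used for part (i). Its proof states directly the inequalities that [2] uses by contradiction, and adds the classical greedy rule for piercing intervals.

*Proof of Theorem 2.1(ii).* We have $c_{ij}=1$ exactly when $a_j^1\ge b_i^1/\epsilon$ and $a_j^2\ge b_i^2/\epsilon$. By (1), these conditions select a suffix and a prefix of the columns, whose intersection is an interval. For $\epsilon\ge I_\epsilon(A,B)$, it is nonempty by the definition of the indicator.

A $k$-cover exists exactly when $\epsilon\ge F_k(m)$, and $F_k(m)$ is one of the $mn$ values. Binary search therefore finds $F_k(m)$, and any $k$-cover at that value is optimal.

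For the feasibility test, a zero row rules out a cover. If there is none, repeatedly take the uncovered row whose interval ends first, and choose the last column of that interval. The rows taken have pairwise disjoint intervals, so the resulting cover has minimum size. It remains only to compare this size with $k$. □

## 4. Algorithmic improvements

### 4.1. A linear scan

**Proposition 4.1.** *Let $0\le p_1\le\dots\le p_r\le\infty$, $\ q_1\ge\dots\ge q_r>0$ and $0<z_1\le\dots\le z_s$. The nondecreasing sequence*

$$h_v=\min_{1\le u\le r}\max\{p_u,\ q_uz_v\},\qquad v=1,\dots,s,$$

*and a minimizer for each $v$ can be computed in $O(r+s)$ time.*

*Proof.* The sequence is nondecreasing because $z$ is. Set $w=1$ once, and then do the following for $v=1,\dots,s$ in turn:

> While $w<r$ and $p_{w+1}<q_wz_v$, increase $w$ by one. Then report $w$ and $M=\max\{p_w,\ q_wz_v\}$.

Since $w$ never decreases, the total time is $O(r+s)$. We check that no index $u$ gives a value below $M$.

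If $u>w$, the stopping condition gives $p_u\ge p_{w+1}\ge M$.

If $u<w$, the pointer moved from $w-1$ to $w$ at some $v'\le v$, so $p_w<q_{w-1}z_{v'}\le q_uz_v$. As $q_w\le q_u$, it follows that $q_uz_v\ge M$. □

### 4.2. One scan per objective

In (2), neither a term nor a constraint involves both $l$ and $i$. This is the reason for allowing $l>i$. The recurrence therefore splits as

$$G_t(j)=\min_{1\le l\le m}\max\left\{F_{t-1}(l-1),\ \frac{b_l^2}{a_j^2}\right\},\qquad F_t(i)=\min_{1\le j\le n}\max\left\{G_t(j),\ \frac{b_i^1}{a_j^1}\right\}.$$

*Proof of Theorem 2.1(i).* Apply Proposition 4.1 twice:

- with $p_l=F_{t-1}(l-1)$, $q_l=b_l^2$ and $z_j=1/a_j^2$, to obtain the nondecreasing sequence $G_t$;
- with $p_j=G_t(j)$, $q_j=1/a_j^1$ and $z_i=b_i^1$, to obtain $F_t$.

In both calls, $q$ and $z$ are monotone as required, by (1). Thus $F_t$ is obtained from $F_{t-1}$ in $O(m+n)$ time. A cover never needs more than one point for each reference point, so $F_k(m)=F_K(m)$ with $K=\min\{k,m\}$. The total time is $O(K(m+n))$, and $K(m+n)\le 2mn$ because $K\le n$ and $K\le m$.

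To recover a subset, start at $(t,i)=(K,m)$. Read the stored minimizer $j$ of $F_t(i)$ and the stored minimizer $l$ of $G_t(j)$, select $a_j$, and move to $(t-1,l-1)$. Stop when the second index is zero. The values of $F$ along the way never increase, so they stay finite and the process stops by $t=0$. By the first half of the proof of Proposition 3.1, the at most $K$ selected points $F_K(m)$-cover $B$. □

### 4.3. Discussion

Table 1 lists the time bounds and the tools behind them. Each bound of [2] is at least of order $mn$, so Theorem 2.1(i) implies all of them, with no case distinction between $m<n$ and $m>n$.

| Source | Time complexity | Tools |
|---|---|---|
| [1] | $O(mn\log(m+n))$ | set covering, sorting, binary search |
| [2] | $O(mn\log m)$ | set covering, search, bitonic rows, merging |
| [2], $m<n$ | $O(mn+m^2\log n)$ | set covering, search, bitonic rows, fractional cascading |
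| [2], $m>n$ | $O(m(n+\log m)\log n)$ | the same, using the transposed matrix |
| [3] | $O(n\log n+m\log m)$, expected | greedy test, randomized search, probabilistic analysis |
| Theorem 2.1(i) | $O(\min\{k,m\}(m+n))$ | one recurrence, one linear scan |

Table 1: Bounds for two objectives and sorted input

The expected bound of [3] is better when $\min\{k,m\}$ grows faster than $\log(m+n)$, and it is not reproved here. For $B=A$, Theorem 2.1(i) gives $O(kn)$ time, within the $O(n^2)$ asked for in [2]. That case is already treated in [3, 4], and no priority is claimed for it. For other selection criteria on a sorted planar front, $O(kn)$ algorithms are also known; see the account of the $k$-center problem by Cabello [6] and the dynamic program of Emmerich [7] for the integral $R_2$ indicator.

## 5. Extensions

In dimension $d>2$, where $\epsilon(a,b)$ is the largest of $d$ ratios, an order such as (1) need not exist, and C1P can fail [2]. The example below produces the zero-one pattern used in [2], up to a permutation, from symmetric data.

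**Proposition 5.1.** *For each $d>2$, there are nondominated sets $A,B\subset\mathbb{R}^d_{>0}$, with no point of $B$ dominated by a point of $A$, such that for $\epsilon=I_\epsilon(A,B)$ no ordering of the rows and columns of $C$ has C1P.*

*Proof.* For $j=1,2,3$, change coordinate $j$ of $(2,\dots,2)$ to $1$ to obtain $a_j$, and to $4$ to obtain $b_j$. The dominance conditions are immediate. The value $\epsilon(a_j,b_i)$ is $4$ if $i=j$ and $2$ otherwise. Hence $I_\epsilon(A,B)=2$, and at this value the zeroes of $C$ are exactly its diagonal entries. Whichever column is placed in the middle, some row reads $1,0,1$. □
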